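\documentclass[preprint,12pt,numbers]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\begin{frontmatter}

\title{Maximum-Norm Stability of Adam-HNAG:\\
Gradient Feedback Breaks It and Friction Restores It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The convergence theory of Adam-HNAG, an accelerated method with an Adam-style diagonal preconditioner, assumes that the auxiliary iterates stay in a prescribed $\ell^\infty$ ball. On the two-dimensional Laplacian this bound has been observed numerically, which suggests a maximum principle. We ask whether one holds. Without gradient feedback it does, with a mesh-independent constant that tends to one along the iteration. With feedback, however weak, no mesh-independent constant exists: the method can write a periodic medium into its own preconditioner, and this medium focuses the error. Slowing the decay of the preconditioner by a fixed factor restores the bound for all uniformly elliptic five-point operators. The modified method has an $O(k^{-2})$ objective bound and an $O(k^{-2}\sqrt{\log k})$ maximum-norm residual bound, with no projection and no condition on the trajectory. Finally, we prove an exact maximum principle for Nesterov's method on grids of any dimension, at a rate that is optimal up to an absolute constant among polynomial methods with this property.
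\end{abstract}

\end{frontmatter}

\section{Introduction}

Adam-HNAG, introduced by Yu, Chen, and Xu~\cite{YCX}, couples the diagonal preconditioning of Adam~\cite{KB} with the Hessian-driven Nesterov accelerated gradient (HNAG) method~\cite{CL}. Let $f$ be convex and $L$-smooth with minimizer $x^\star$, and put $g_k=\nabla f(x_k)$. Starting from $y_0=x_0$ and a diagonal matrix $P_{-1}=P_0\succ0$, consider
\begin{equation}\label{eq:method}
\left\{
\begin{aligned}
x_k^+&=x_k-\eta_kP_{k-1}^{-1}g_k,\\
x_{k+1}&=(x_k^++\alpha_ky_k)/(1+\alpha_k),\\
y_{k+1}&=y_k-\alpha_kP_k^{-1}g_{k+1},\\
P_{k+1}&=\big(P_k+\alpha_k^2R^{-2}P_k^{-1}\operatorname{diag}(g_{k+1}^2)\big)/(1+\nu\alpha_k),
\end{aligned}
\right.
\end{equation}
where $\eta_k=L^{-1}\|g_k\|^2_{P_{k-1}^{-1}}/\|g_k\|^2_{P_{k-1}^{-2}}$ and $\alpha_k=\sqrt{\eta_k/2}$. An optional inner loop repeats the step with $\alpha_k\leftarrow\sqrt{\eta_{k+1}/2}$ until the consistency condition $2\alpha_k^2\le(1+\alpha_k)\eta_{k+1}$ holds. The method stops if it meets a zero gradient. Algorithm~1 of~\cite{YCX}, without stabilization, is the case $\nu=1$; we allow $0<\nu\le1$. Taking $R=\infty$ switches off the gradient feedback.

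The analysis in~\cite{YCX} rests on the trajectory bound
\begin{equation}\label{eq:bound}
\sup_{k\ge0}\|y_k-x^\star\|_\infty\le R.
\end{equation}
Such bounds are usually assumed or imposed by projection~\cite{DHS,ENV,Kov}, and the stochastic extensions of Adam-HNAG also project~\cite{SHANG,VR}. Energy estimates do not replace them. They control Euclidean distances and therefore lose the square root of the number of unknowns. In~\cite[Section~5.1]{YCX}, however, \eqref{eq:bound} is observed to hold without projection for the five-point Laplacian, with $R=2\|x_0-x^\star\|_\infty$. Gradient descent obeys a discrete maximum principle on this problem. This raises the question studied here:
\begin{quote}
\emph{Does Adam-HNAG inherit a maximum principle? That is, does \eqref{eq:bound} hold on the Laplacian with $R=C\|x_0-x^\star\|_\infty$ and $C$ independent of the mesh?}
\end{quote}

The closest earlier results concern linear iterations. Nesterov's method is modeled by $\ddot x+(r/\tau)\dot x+\nabla f(x)=0$, which is solved by Bessel functions when $f$ is quadratic~\cite{SBC}. For the Laplacian this is the Euler--Poisson--Darboux equation. In $\mathbb R^n$ its solution is an average of the data when $r\ge n-1$~\cite{Wei}. Berthier and Li~\cite{BL} obtain this equation as the limit of accelerated gossip on lattices. Their weak and $\ell^2$ limit theorems require $r>n$ and do not give positivity. Monotonicity of Legendre polynomial iterations is used in super-time-stepping~\cite{MBA}. None of these works involves an adaptive preconditioner.

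A formal calculation shows why the question is delicate. Without feedback, \eqref{eq:method} corresponds to the friction $r=1+2/\nu$, and $y$ solves the same equation with friction $r-2$. For $\nu=1$ this gives $y=J_0(\tau\sqrt{-\Delta})x_0$, which in the plane is the mean of $x_0$ over a circle. The benchmark of~\cite{YCX} thus lies exactly at the endpoint of the averaging range. Feedback replaces $\Delta$ by $q^{-1}\Delta$, where the coefficient $q$ is produced by the iteration itself.

We prove four results. (i) For $\nu=1$ and $R=\infty$, the bound holds with constant $1+O(k^{-1/40})$ (Theorem~\ref{thm:free}). (ii) For $\nu=1$ and every finite $C$, it fails on all sufficiently fine meshes (Theorem~\ref{thm:fail}). Hence the answer to the question is no, and the feedback is the cause. (iii) For $\nu\le1/36$, the bound holds with feedback, on arbitrary domains and with rough coefficients, and accelerated rates follow (Theorem~\ref{thm:repair}). To our knowledge, this is the first maximum-norm bound independent of the number of unknowns for an unprojected accelerated method with an adaptive diagonal preconditioner on such problems. (iv) Nesterov's method with $r=2n+1$ satisfies the bound with constant exactly one on $n$-dimensional grids. The best rate of a polynomial method with this property is of order $(k+k^2/n)^{-1}$, and Nesterov's method attains it (Theorem~\ref{thm:exact} and Proposition~\ref{prop:opt}).

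We now fix the setting and notation. Let $\Omega\subset\mathbb Z^2$ be finite, extend grid functions by zero, and define $A$ by
\begin{equation}\label{eq:A}
\langle Aw,w\rangle=\sum_{z\sim z'}c_{zz'}\big(w(z)-w(z')\big)^2,\qquad 0<c_*\le c_{zz'}\le1,
\end{equation}
where the sum is over the edges of $\mathbb Z^2$. After a translation, $x^\star=0$ and $f(x)=\frac12\langle Ax,x\rangle$. We take $\lambda_{\max}(A)\le L\le8$ and set $B=A/L$. The \emph{benchmark} is the case $c_{zz'}\equiv1$, $\Omega=\{1,\dots,1/h-1\}^2$, viewed as a grid of mesh size $h$ in the unit square. There $\lambda_{\max}(A)=8\cos^2(\pi h/2)$.

We write $\|\cdot\|$ for the unscaled Euclidean norm and $\|w\|_M^2=\langle Mw,w\rangle$. Diagonal matrices are identified with grid functions, and products of grid functions are pointwise. Throughout, $P_0=(L/\sigma_0)I$ with $\sigma_0>0$ fixed. Some such normalization is needed, since the first step of $y$ is of order $\sqrt{\sigma_0}$. Constants $c,C>0$ may depend on $\sigma_0$, $\nu$, and $c_*$, but never on $k$, $h$, or $\Omega$.

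Section~\ref{sec:energy} derives the energy estimates. Sections~\ref{sec:free}--\ref{sec:exact} prove (i)--(iv) in this order, and Section~\ref{sec:conclusion} records the scope of the results.

\section{Scheme and Energy Estimates}\label{sec:energy}

This section separates the scalar decay of $P_k$ from the feedback and shows that three energies are stable under the resulting recursion.

\subsection{Normalized scheme}

Set $\sigma_{-1}=\sigma_0$, $\sigma_{k+1}=(1+\nu\alpha_k)\sigma_k$, $P_k=LQ_k/\sigma_k$, and $u_k=x_k^+$. Then $Q_0=I$, $u_0=x_0-Bx_0$, and \eqref{eq:method} becomes
\begin{equation}\label{eq:rec}
\begin{aligned}
x_{k+1}&=\frac{u_k+\alpha_ky_k}{1+\alpha_k},&
v_k&=Q_k^{-1}Bx_{k+1},&
d_k&=\alpha_k\sigma_kv_k,\\
u_{k+1}&=x_{k+1}-\kappa_kv_k,&
y_{k+1}&=y_k-d_k,&
Q_{k+1}&=Q_k(1+d_k^2/R^2),
\end{aligned}
\end{equation}
where $\kappa_k=\sigma_k\eta_{k+1}=\|v_k\|_{Q_k}^2/\|v_k\|^2$. Thus $Q_k\succeq I$ grows with the squared movement of $y_k$, as in the methods of Ene, Nguyen, and Vladu~\cite{ENV}.

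We call a sequence $(\alpha_k,\kappa_k)$ \emph{admissible} if
$$
1\le\kappa_k\le1.1,\qquad \sigma_k^{-1}\le2\alpha_k^2\le1.1\,\sigma_{k-1}^{-1}.
$$
Every finite admissible sequence has an infinite admissible extension.

\begin{lemma}[Reduction to prescribed parameters]\label{lem:reduce}
Fix $x_0$ and $R$. Suppose that, for every admissible sequence, \eqref{eq:rec} gives $Q_k\preceq1.1I$ for $k\le K$. Then the parameters chosen by \eqref{eq:method} for $k\le K$ are admissible, with or without the inner loop.
\end{lemma}

\begin{proof}
If the parameters before step $k$ are admissible, then $I\preceq Q_{k-1}\preceq Q_k\preceq1.1I$. Each trial value of $2\alpha_k^2$ is a Rayleigh quotient of $Q_{k-1}/\sigma_{k-1}$ or of $Q_k/\sigma_k$, and $\kappa_k$ is one of $Q_k$. A rejection divides $\alpha_k$ by at least $\sqrt{1+\alpha_k}$, while $2\alpha_k^2\ge\sigma_k^{-1}$. Hence the loop terminates, and step $k$ is admissible.
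\end{proof}

From now on, the parameters in \eqref{eq:rec} are prescribed and admissible. The recursion is then local: $y_k(z)$ and $d_k(z)$ depend only on the values of $x_0$ within graph distance $k+2$ of $z$. Put $\theta_k=\alpha_k^2\sigma_k$. Since $\alpha_k\le C$, we have $\theta_k\asymp1$ and $\sqrt{\sigma_{k+1}}-\sqrt{\sigma_k}\asymp1$. Therefore
$$
\sigma_k\asymp(k+1)^2,\qquad\alpha_k\asymp(k+1)^{-1},
$$
uniformly over admissible sequences. Fix $k_0\ge1$ such that $\alpha_k\le1/20$ and $0.5\le\theta_k\le0.6$ for $k\ge k_0$. Since $\|B\|\le1$ and $\|B\|_{\infty\to\infty}\le2$, the first $k_0$ steps enlarge Euclidean and maximum norms by at most a constant independent of $R$.

\subsection{An estimate for a single mode}

\begin{lemma}\label{lem:mode}
Let $k\ge k_0$, $0\le a\le1.01$, $\lambda=\sigma_ka$, and $\lambda_+=\sigma_{k+1}a$. Let $x,u_+,y_+$ be obtained from scalars $u,y$ by step $k$ of \eqref{eq:rec}, with $Q_k^{-1}B$ replaced by $a$. Put
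$$
e=3\lambda u^2+2y^2+(y-u)^2
$$
and define $e_+$ in the same way. Then $\lambda x^2\le2e$ and $\lambda_+u_+^2+y_+^2\le\lambda u^2+y^2$. Moreover, for $0\le p\le1/(18\nu)$,
\begin{equation}\label{eq:mode}
(1+\lambda_+)^pe_+\le\exp\Big(-\frac{a\lambda}{9(1+\lambda)}\Big)(1+\lambda)^pe.
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $k$, and put $S=\lambda x^2$ and $\zeta=y-x$. Then $x-u=\alpha\zeta$, so $y-u=(1+\alpha)\zeta$ and $2\alpha\lambda x\zeta=S-\lambda u^2+\theta a\zeta^2$. Squaring $y_+=y-\alpha\lambda x$ and $y_+-u_+=\zeta-(\alpha\sigma-\kappa)ax$, where $0\le\kappa\le\alpha\sigma$, gives
$$
\begin{aligned}
y_+^2&=y^2+\lambda u^2-(1+2\alpha-\theta a)S-\theta a\zeta^2,\\
(y_+-u_+)^2&\le(y-u)^2+\lambda u^2-(1-\theta a)S-(2\alpha+\theta a)\zeta^2+2\kappa ax\zeta.
\end{aligned}
$$
By convexity in $a$, we have $(1-\kappa a)^2\le1-0.95a$ on $[0,1.01]$. Hence
$$
\lambda_+u_+^2\le(1+\alpha-0.95a)S.
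$$
Adding this to the identity for $y_+^2$ proves the second claim. Next, $ax^2=\alpha^2S/\theta$ gives $2\kappa ax\zeta\le\frac12a\zeta^2+\frac14\alpha S$. Combining the three relations with weights $2,1,3$ yields
$$
e_+\le e-(\alpha/2+a)(S+\zeta^2).
$$
From $x-u=\alpha\zeta$ we get $S\le2\lambda u^2+2\theta a\zeta^2\le2e$ and $\lambda u^2\le2S+2\theta a\zeta^2$. The latter implies $e\le9(S+\zeta^2)+4x^2$, and so $\lambda e\le9(1+\lambda)(S+\zeta^2)$. Since
$$
\frac{1+\lambda_+}{1+\lambda}\le\exp\Big(\frac{\nu\alpha\lambda}{1+\lambda}\Big),
$$
estimate \eqref{eq:mode} follows.
\end{proof}

\subsection{Energies in a changing metric}

The operator $H_k=Q_k^{-1}B$ is self-adjoint in the $Q_k$ inner product, with spectrum in $(0,1]$. Let $|w|_{m,k}^2=\langle Q_kH_k^mw,w\rangle$. For $m=0,1,2,3$, these norms are
$$
\|w\|_{Q_k},\qquad\|w\|_B,\qquad\|Bw\|_{Q_k^{-1}},\qquad\|Q_k^{-1}Bw\|_B.
$$
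Define $\epsilon_k=\|d_k\|_\infty^2/R^2$ and
$$
\begin{aligned}
E_k^{(m)}&=3\sigma_k|u_k|_{m+1,k}^2+2|y_k|_{m,k}^2+|y_k-u_k|_{m,k}^2,\qquad m=0,1,2,\\
F_k&=E_k^{(0)}+2\sigma_kE_k^{(1)}+\sigma_k^2E_k^{(2)}.
\end{aligned}
$$
The norm $|\cdot|_{3,k}$ takes differences of $Q_k$, so it is not stable under a general small change of the metric. It is stable along \eqref{eq:rec} because the change is a pointwise function of $v_k$ itself.

\begin{lemma}[Stability under feedback]\label{lem:energy}
Let $k\ge k_0$. Then $\|d_k\|^2\le2E_k^{(1)}$ and $\|d_k\|_B^2\le2E_k^{(2)}$. If $\epsilon_k\le1$, then
$$
E_{k+1}^{(m)}\le(1+C\epsilon_k)E_k^{(m)},\qquad m=0,1,2.
$$
If also $\nu\le1/36$, then $F_{k+1}\le(1+C\epsilon_k)F_k$.
\end{lemma}

\begin{proof}
In a $Q_k$-orthonormal eigenbasis of $H_k$, we have $E_k^{(m)}=\sum a^me$ and $F_k=\sum(1+\lambda)^2e$. The inequality $\lambda x^2\le2e$ gives the bounds on $d_k$ and also $\sigma_k\|v_k\|_B^2\le2E_k^{(2)}$. By \eqref{eq:mode} with $p=0$ and $p=2$, the stated energies do not increase if the new iterates are measured in the old norms $|\cdot|_{m,k}$.

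It remains to replace $Q_k$ by $Q_{k+1}$. This multiplies $|\cdot|_0^2$ by at most $1+\epsilon_k$, leaves $|\cdot|_1$ unchanged, and decreases $|\cdot|_2$. For the remaining norm, $H_ku_{k+1}=v_k-\kappa_kH_kv_k$ gives
$$
(H_k-H_{k+1})u_{k+1}=\frac{\Phi(d_k)}{\alpha_k\sigma_k}-\kappa_k\frac{d_k^2}{R^2+d_k^2}H_kv_k,
\qquad\Phi(t)=\frac{t^3}{R^2+t^2}.
$$
Since $\Phi(0)=0$ and $|\Phi'(t)|\le3t^2/R^2$, the form \eqref{eq:A} gives $\|\Phi(d_k)\|_B\le3\epsilon_k\|d_k\|_B$. The last term has $B$-norm at most $1.1\epsilon_k\|Bv_k\|\le1.1\epsilon_k\|v_k\|_B$. Thus
$$
|u_{k+1}|_{3,k+1}\le|u_{k+1}|_{3,k}+5\epsilon_k\|v_k\|_B.
$$
In each case the change of metric adds at most $C\epsilon_kE_k^{(m)}$ to $E_{k+1}^{(m)}$, which proves the lemma.
\end{proof}

\section{No Feedback: The Trajectory Bound Holds}\label{sec:free}

This section justifies the circular-mean picture uniformly in $k$ and $h$. The gradient correction in $x_k^+$ is essential here, since it damps the frequencies at which the lattice is dispersive.

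\begin{theorem}[Asymptotic maximum principle]\label{thm:free}
On the benchmark with $h\le1/16$, let $\nu=1$ and $R=\infty$. With or without the inner loop,
$$
\|y_k\|_\infty\le\big(1+C(k+1)^{-1/40}\big)\|x_0\|_\infty\qquad\text{for all }k\ge0.
$$
\end{theorem}

\begin{proof}
Here $Q_k=I$, $\kappa_k=1$, and $\theta_k=\frac12+O(\alpha_k)$. Thus $y_k=\mathcal Y_k(B)x_0$ for a polynomial $\mathcal Y_k$ of degree at most $k+1$. After odd periodic extension to $\mathbb Z^2$, the matrix $B$ acts as the convolution with symbol
$$
a(\xi)=(4-2\cos\xi_1-2\cos\xi_2)/L\in[0,1.01].
$$
It suffices to bound, for large $k$, the $\ell^1$ norm of the Fourier coefficients $\mathcal K_k$ of $\mathcal Y_k(a(\xi))$.

\emph{Step 1: stability of one mode.} Fix $a>0$, and put $\mu=\sqrt{a/2}$, $t_j=2\sqrt{a\sigma_j}\asymp(j+1)\mu$, and $U_j=t_ju_j/2$. By Lemma~\ref{lem:mode}, $U_j^2+y_j^2$ does not increase for $j\ge k_0$. Once $a\sigma_j\ge1$, it is comparable to $e$, and \eqref{eq:mode} applies with $p=1/18$. Before that time, $t_j$ and $ja$ are bounded. Hence, for $k_0\le j\le k$, the linear map $(U_j,y_j)\mapsto(U_k,y_k)$ has norm at most
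\begin{equation}\label{eq:prop}
C\Big(\frac{1+t_j}{1+t_k}\Big)^{1/18}\exp\big(-(k-j)a/36\big).
\end{equation}
In particular, $|\mathcal Y_k(a)|\le Ck^{-2}$ for $a\ge72k^{-1}\log k$.

\emph{Step 2: an approximate solution.} With $\alpha=\alpha_j$, one step reads
$$
\begin{aligned}
U_+&=(1-\alpha/2-2\mu^2)U+\mu y+O\big(\alpha^2|U|+(\alpha\mu+\mu^3)(|U|+|y|)\big),\\
y_+&=(1-\mu^2)y-\mu U+O\big(\alpha\mu(|U|+|y|)\big).
\end{aligned}
$$
For $t=t_j$, both $t_{j+1}-t$ and $\alpha t/2$ equal $\mu(1+O(\alpha))$. The functions $J_0$, $J_1$, their derivatives, and $J_1(t)/t$ are $O((1+t)^{-1/2})$. Put $\omega_j=(\alpha\mu+\mu^3)(1+t)^{-1/2}$, so that $\alpha^2J_1(t)=O(\omega_j)$. Taylor's formula, together with $J_0'=-J_1$ and $J_1'=J_0-J_1/t$, gives
$$
\begin{aligned}
J_0(t_{j+1})&=(1-\mu^2/2)J_0(t)-\mu J_1(t)+O(\omega_j),\\
J_1(t_{j+1})&=(1-\alpha/2-\mu^2/2)J_1(t)+\mu J_0(t)+O(\omega_j).
\end{aligned}
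$$
Substitution shows that
$$
\bar U_j=e^{-j\mu^2}J_1(t_j),\qquad\bar y_j=e^{-j\mu^2}\big(J_0(t_j)+\tfrac\mu2J_1(t_j)\big)
$$
satisfy step $j$ with residual $O(\omega_j)$. At $j=k_0$, they differ by $O(\mu)$ from the exact solution with $x_0=1$. Summing the residuals with \eqref{eq:prop}, we obtain
\begin{equation}\label{eq:bessel}
\big|\mathcal Y_k(a)-e^{-ka/2}J_0(t_k)\big|\le C(\mu\log k+k\mu^3)(1+k\mu)^{-1/18}+C\mu(1+k\mu)^{-1/2}.
\end{equation}
For $a\le72k^{-1}\log k$, the right-hand side is $O(k^{-19/36}\log^{3/2}k)$.

\emph{Step 3: comparison with a probability density.} Let
$$
M(\xi)=e^{-k|\xi|^2/(2L)}J_0\big(2|\xi|\sqrt{\sigma_k/L}\big).
$$
This is the Fourier transform of a probability density $\varpi$, namely a Gaussian convolved with the uniform measure on a circle. By Poisson summation, the samples $\varpi(z)$, $z\in\mathbb Z^2$, have Fourier series $M(\xi)+O(e^{-ck})$ on $[-\pi,\pi]^2$. In particular, their sum is $1+O(e^{-ck})$.

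The set where $a(\xi)\le72k^{-1}\log k$ has area $O(k^{-1}\log k)$. On it, replacing $a(\xi)$ by $|\xi|^2/L$ in $e^{-ka/2}J_0(t_k)$ costs $O(k|\xi|^4+k|\xi|^3(1+k|\xi|)^{-1/2})$, which is again $O(k^{-19/36})$. Off it, $\mathcal Y_k(a(\xi))$ and $M(\xi)$ are both $O(k^{-2})$. Parseval's identity gives
$$
\|\mathcal K_k-\varpi\|_{\ell^2(\mathbb Z^2)}\le Ck^{-37/36}\log^2k.
$$
The support of $\mathcal K_k$ has $O(k^2)$ points. By the Cauchy--Schwarz inequality, $\|\mathcal K_k\|_{\ell^1}\le1+Ck^{-1/36}\log^2k$.
\end{proof}

\section{Adam-HNAG: Failure of the Trajectory Bound}\label{sec:fail}

This section treats the original method, so $\nu=1$ and $R<\infty$. The initial error has two parts. A modulated checkerboard disappears in $O(\log(1/h))$ steps, but leaves a periodic pattern in $Q_k$. A smooth part then travels through this pattern for a number of steps of order $1/h$ and focuses. Constants in this section may also depend on $R$ and on the fixed smooth functions in the construction.

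\subsection{Waves in a periodic medium}

Long waves in a periodic medium are dispersive; the expansion used below is of the kind derived by Santosa and Symes~\cite{SS}. This dispersion destroys the boundedness of the circular mean.

\begin{lemma}\label{lem:bloch}
Let $q=q(z_1)\ge1$ be smooth, $2\pi$-periodic, and nonconstant. Let $\mathcal H=-q^{-1}\Delta$ on $L^2(\mathbb R^2,q\,dz)$. For all large $\tau$, there is a real $w\in C_c^\infty(\mathbb R^2)$ with $|w|\le1/2$ and $\|J_0(\tau\sqrt{\mathcal H})w\|_\infty\ge c\sqrt\tau$.
\end{lemma}

\begin{proof}
We have $\mathcal H(e^{i\xi\cdot z}\psi)=\omega^2e^{i\xi\cdot z}\psi$ if the periodic function $\psi(z_1)$ solves
$$
-\psi''-2i\xi_1\psi'+|\xi|^2\psi=\omega^2q\psi.
$$
At $\xi=0$, the eigenvalue $0$ is simple. It continues to an analytic branch $\omega^2(\xi)=O(|\xi|^2)$, with eigenfunctions $\psi_\xi$ of mean one. Write $q=\sum_m\hat q_me^{imz_1}$. The mean-zero part of the equation gives
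$$
\psi_\xi=1+\omega^2\sum_{m\ne0}m^{-2}\hat q_me^{imz_1}+O(|\xi|^3).
$$
Its mean then gives $|\xi|^2=\omega^2(\hat q_0+b\omega^2+O(|\xi|^3))$, where $b=\sum_{m\ne0}|\hat q_m|^2/m^2>0$. Therefore
$$
\omega(\xi)=\hat q_0^{-1/2}\Big(|\xi|-\frac{b}{2\hat q_0^2}|\xi|^3\Big)+O(|\xi|^4).
$$
Since $\omega^2$ is analytic, this expansion may be differentiated for $\xi\neq0$. It yields $\det\nabla^2\omega=-3b\hat q_0^{-3}+O(|\xi|)$. Choose a nonzero smooth real function $\varrho$, supported in a small disc near $0$ on which $\omega$, $\nabla\omega$, and $\det\nabla^2\omega$ do not vanish. The functions
$$
W_\tau(z)=\int\varrho(\xi)J_0(\tau\omega(\xi))e^{i\xi\cdot z}\psi_\xi(z_1)\,d\xi
$$
decay rapidly and satisfy $W_\tau=J_0(\tau\sqrt{\mathcal H})W_0$.

Recall that $J_0(t)=\sqrt{2/(\pi t)}\cos(t-\pi/4)+O(t^{-3/2})$. A two-dimensional oscillatory integral with nondegenerate Hessian is $O(\tau^{-1})$, uniformly in the linear part of the phase~\cite[Chapter~VIII]{Stein}. Hence $\|W_\tau\|_\infty\le C\tau^{-3/2}$. The Fourier modes of $\psi_\xi$ contribute to $W_\tau$ on disjoint frequency sets, so Plancherel's theorem and the Riemann--Lebesgue lemma give
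$$
\|W_\tau\|_{L^2}^2\ge c\int\varrho^2J_0(\tau\omega)^2\,d\xi\ge c/\tau.
$$
Thus $\|W_\tau\|_{L^1}\ge\|W_\tau\|_{L^2}^2/\|W_\tau\|_\infty\ge c\sqrt\tau$. Let $2w$ approximate the sign of the real or imaginary part of $W_\tau$, whichever has the larger $L^1$ norm. Self-adjointness gives
$$
c\sqrt\tau\le\Big|\int wW_\tau\,q\,dz\Big|\le\|J_0(\tau\sqrt{\mathcal H})w\|_\infty\int|W_0|\,q\,dz.\qedhere
$$
\end{proof}

\subsection{A pointwise model for the checkerboard}

On a modulated checkerboard, $B$ is close to the identity. Let $X_k,U_k,Y_k,D_k,q_k$ be the values of $x_k,u_k,y_k,d_k,Q_k$ in the scalar recursion \eqref{eq:rec} with $B=1$ and $x_0=s\in\mathbb C$.

\begin{lemma}\label{lem:model}
There are $\delta\in(0,1/2)$ and $c_1>0$ with the following property. For every admissible sequence, these functions of $s$ are holomorphic on $|s|<2\delta$, and
$$
|X_{k+1}|+|U_k|+|Y_k|+|D_k|\le C|s|\,0.8^k,\qquad|q_k-1|\le0.01.
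$$
Moreover, $q_k$ converges geometrically to a member $q_\infty$ of the set $\mathcal Q$ of holomorphic functions on this disc satisfying
$$
|q-1|\le0.01,\qquad q\ge1\text{ on }[-\delta,\delta],\qquad q(0)=1,\qquad q(\delta)\ge1+c_1.
$$
\end{lemma}

\begin{proof}
Put $Z_k=Y_k/\sqrt{\sigma_k}$. Then
$$
X_{k+1}=\frac{U_k+\sqrt{\theta_k}Z_k}{1+\alpha_k},\quad
U_{k+1}=\Big(1-\frac{\kappa_k}{q_k}\Big)X_{k+1},\quad
Z_{k+1}=\frac{Z_k-\sqrt{\theta_k}X_{k+1}/q_k}{\sqrt{1+\alpha_k}}.
$$
If $k\ge k_0$ and $|q_k-1|\le0.01$, these formulas give
$$
|U_{k+1}|\le0.12|U_k|+0.1|Z_k|,\qquad|Z_{k+1}|\le0.79|U_k|+0.54|Z_k|.
$$
Thus $|Z_k|+2|U_k|$ contracts by the factor $3/4$. The first bound therefore holds as long as the second does. In turn, it gives $|q_{k+1}-1|\le C|s|^2$, so the induction closes for small $\delta$. Finally, $q_k$ is nondecreasing in $k$ for real $s$, and $D_0=\theta_0s/(1+\alpha_0)$. This gives $q_\infty(\delta)\ge1+c_1$.
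\end{proof}

\subsection{The counterexample}

\begin{theorem}[No mesh-independent bound]\label{thm:fail}
Let $\nu=1$, $0<R<\infty$, and $T\ge1$. For every sufficiently small $h$, there is an $x_0$ on the benchmark with $\|x_0\|_\infty=1$ such that, with or without the inner loop,
$$
\max_{k\le1/h}\|y_k\|_\infty>T.
$$
\end{theorem}

\begin{proof}
\emph{Step 1: the initial error.} The profile $q_\infty$ depends on the step sizes, so we prepare data for all of $\mathcal Q$ at once. For $q\in\mathcal Q$, apply Lemma~\ref{lem:bloch} to the medium $q(\delta\cos z_1)$. It gives a pair $(w_q,\tau_q)$ with $\|J_0(\tau_q\sqrt{\mathcal H})w_q\|_\infty>T$. Since
$$
J_0(\tau\sqrt{\mathcal H})=\frac1\pi\int_0^\pi\cos\big(\tau\sin\vartheta\,\sqrt{\mathcal H}\big)\,d\vartheta,
$$
this operator propagates with speed at most one. By the energy estimate for the wave equation, its value at $w_q$ depends continuously in $L^2$ on the medium in the uniform norm. The strict inequality therefore persists near $q$. By Montel's theorem, $\mathcal Q$ is compact in $C[-\delta,\delta]$, so finitely many pairs $(w_i,\tau_i)$ suffice.

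Let $\tau_*=\max_i\tau_i$. Translate the $w_i$ in the $z_2$ direction so that the $\tau_*$-neighborhoods of their supports are disjoint. Shrink space and time by a common factor, and place these neighborhoods in the disc of radius $1/16$ about $(1/4,1/2)$. We keep the notation $w_i,\tau_i,\tau_*$. Let $\varphi$ be the rescaled function $\delta\cos z_1$, cut off smoothly between this disc and the concentric disc of radius $1/8$. Let $w$ be the sum of the $w_i$ and a smooth bump with values in $[0,1]$. The bump equals $1$ within distance $1/16$ of $(3/4,1/2)$ and vanishes beyond distance $1/8$.

Let $\mathcal H_q=-q(\varphi)^{-1}\Delta$ on the unit square, with Dirichlet conditions. By finite propagation speed,
\begin{equation}\label{eq:focus}
\max_i\|J_0(\tau_i\sqrt{\mathcal H_q})w\|_\infty>T\qquad\text{for every }q\in\mathcal Q.
\end{equation}
Put $k_h=\lfloor1/(32h)\rfloor$ and $\rho_k=h^2\sigma_k/L$. Since $\rho_{k_h}\ge c$ with $c$ depending only on $\sigma_0$, we may choose the scale so that $\tau_*<2\sqrt c$. Define
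$$
x_0=w+\chi\varphi,\qquad\chi(ih,jh)=(-1)^{i+j}.
$$
Then $\|x_0\|_\infty=1$. By locality, all iterates and trial points up to step $k_h$ equal $1$ at a node nearest to $(3/4,1/2)$. As $A$ is invertible, the method does not stop during these steps.

\emph{Step 2: the checkerboard writes the medium.} Fix any admissible sequence, and let $K\asymp\log(1/h)$ be minimal with $0.8^K\le h^2$. We compare $(u_k,y_k)$ with $(w+\chi U_k(\varphi),\,w+\chi Y_k(\varphi))$. Let $N_k^2$ be the energy $E_k^{(0)}$ evaluated at the difference, and put $N_k^*=\max_{j\le k}N_j$.

For smooth $S$ with compact support in the open square, $BS=O(h^2\|S\|_{C^2})$ and
$$
B(\chi S)=\chi\,(8S/L-BS)=\chi S+O(h^2\|S\|_{C^2}).
$$
Hence $N_0\le Ch$. Cauchy's estimates give $\|X_{k+1}(\varphi)\|_{C^2}\le C\,0.8^k$. The difference therefore solves the linear recursion with operator $H_k$, with $v_k$ perturbed by
$$
r_k=H_k\big(w+\chi X_{k+1}(\varphi)\big)-\chi\frac{X_{k+1}(\varphi)}{q_k(\varphi)},
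\qquad\|r_k\|\le Ch+C\,0.8^k\|Q_k-q_k(\varphi)\|.
$$
Suppose that $k\le K$ and $N_k^*\le\sqrt h$. For $j<k$, we have $\|d_j-\chi D_j(\varphi)\|\le2N_k^*$. Comparing the products that define $Q_k$ and $q_k$ gives
\begin{equation}\label{eq:Qclose}
\|Q_k-q_k(\varphi)\|\le C\sum_{j<k}(0.8^j+N_k^*)N_k^*\le CN_k^*.
\end{equation}
Also $\|d_k-\chi D_k(\varphi)\|\le C(N_k+(k+1)\|r_k\|)$, so $\epsilon_k\le C(0.8^k+h)$. For $k\ge k_0$, Lemma~\ref{lem:mode} and the change of metric give $N_{k+1}\le(1+\epsilon_k)(N_k+C(k+1)\|r_k\|)$. Thus
$$
N_{k+1}^*\le\big(1+C(k+1)0.8^k+Ch\big)N_k^*+C(k+1)h,
$$
and this also holds for $k<k_0$ after enlarging $C$. For small $h$, induction yields $N_K^*\le CK^2h\le\sqrt h$. Consequently,
$$
\|u_K-w\|+\|y_K-w\|+\|Q_K-q_\infty(\varphi)\|_\infty\le CK^2h.
$$
Since $\|w\|\le C/h$, $\|w\|_B\le C$, and $\|Bw\|\le Ch$, we obtain
\begin{equation}\label{eq:three}
E_K^{(0)}\le Ch^{-2},\qquad E_K^{(1)}\le C,\qquad E_K^{(2)}\le CK^6h^2.
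\end{equation}

\emph{Step 3: the medium freezes.} As long as $\sum_{K\le j<k}\epsilon_j\le1$, Lemma~\ref{lem:energy} extends \eqref{eq:three} to step $k$. The discrete Sobolev inequality $\|v\|_\infty^2\le C\log(1/h)\|v\|_B^2$ on the square (see also \eqref{eq:sobolev}) then gives $\epsilon_k\le CK^7h^2$. By induction, $\sum_{K\le k\le1/h}\epsilon_k\le CK^7h\to0$. Hence
\begin{equation}\label{eq:frozen}
\|Q_k-q_\infty(\varphi)\|_\infty=o(1),\qquad\|u_k\|+\|y_k\|\le C/h,\qquad\|v_k\|\le C/k
\end{equation}
for $K\le k\le1/h$, uniformly over admissible sequences. Together with \eqref{eq:Qclose}, this shows that $Q_k\preceq1.1I$ for $k\le1/h$. By Lemma~\ref{lem:reduce}, all these estimates apply to the actual method.

\emph{Step 4: the smooth part focuses.} Suppose that $\|y_k\|_\infty\le T$ for all $k\le k_h$, along a sequence $h\to0$. After passing to a subsequence, the profiles $q_\infty$ converge uniformly on $[-\delta,\delta]$ to some $q\in\mathcal Q$. Let $\mathcal H_q\psi=\omega^2\psi$. The medium equals $1$ near the boundary, so odd reflection shows that $\psi$ is smooth on the closed square.

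For a grid function $v$, write $\hat v=h^2\langle v,q(\varphi)\psi\rangle$. We have $B\psi=h^2\omega^2q(\varphi)\psi/L+O(h^4)$. By \eqref{eq:frozen}, $\hat x_{k+1}$ and $\hat y_k$ are bounded, and
$$
\hat v_k=h^2\langle x_{k+1},B\psi\rangle+h^2\langle v_k,(q(\varphi)-Q_k)\psi\rangle
=\frac{h^2\omega^2}{L}\hat x_{k+1}+o(h/k).
$$
Since $\rho_{k+1}-\rho_k=\alpha_k\rho_k=O(h)$, recursion \eqref{eq:rec} gives, for $K<k<k_h$,
$$
\begin{aligned}
\hat y_{k+1}-\hat y_k&=-\omega^2(\rho_{k+1}-\rho_k)\hat x_{k+1}+o(h),\\
\rho_{k+1}\hat x_{k+1}-\rho_k\hat x_k&=(\rho_{k+1}-\rho_k)\hat y_k+O(h^2).
\end{aligned}
$$
The errors sum to $o(1)$. Moreover, $\rho_{K+1}\to0$ and $\hat y_{K+1}\to\int wq(\varphi)\psi\,dz=:\Upsilon_0$. By the Arzel\`a--Ascoli theorem, the interpolants of $\hat y_k$ in the variable $\rho$ have uniform limit points on $[0,c]$. Each of them solves
$$
\Upsilon(\rho)=\Upsilon_0-\omega^2\int_0^\rho\frac1s\int_0^s\Upsilon(s')\,ds'\,ds.
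$$
By Gronwall's inequality the continuous solution is unique, and a power series identifies it as $\Upsilon_0J_0(2\omega\sqrt\rho)$.

For each $i$, choose $k=k(h)\le k_h$ with $2\sqrt{\rho_k}\to\tau_i$. The eigenfunctions are complete, so the piecewise constant interpolants of $y_k$ converge weakly in $L^2$ to $J_0(\tau_i\sqrt{\mathcal H_q})w$. This limit is bounded by $T$, which contradicts \eqref{eq:focus}.
\end{proof}

\begin{remark}
Multiplying $x_0$ and $R$ by the same constant leaves $P_k$ and $\alpha_k$ unchanged. Thus \eqref{eq:bound} fails for $R=C\|x_0\|_\infty$, whatever the constant $C$. The same scaling makes the example satisfy the rule $P_0=0.05\|\nabla f(x_0)\|I/\sqrt{|\Omega|}$ of~\cite{YCX}. The theorem concerns specially chosen data on fine meshes, so it does not conflict with the run reported there.
\end{remark}

\section{Larger Friction: Stability and Convergence}\label{sec:repair}

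This section restores the trajectory bound by changing only the constant $\nu$. We combine finite propagation speed with a Sobolev inequality, an idea used for linear problems by Cheeger, Gromov, and Taylor~\cite{CGT}. Lemma~\ref{lem:energy} allows it to be applied to the nonlinear recursion.

The Nash inequality $\|w\|^4\le C\|w\|_B^2\|w\|_1^2$ on $\mathbb Z^2$ implies the diagonal bound $e^{-tB}(z,z)\le C/(1+t)$~\cite{CKS}. Insert this into $(I+\sigma B)^{-j}=\int_0^\infty t^{j-1}e^{-t}e^{-t\sigma B}\,dt$ for $j=1,2$, and use $w(z)^2\le M^{-1}(z,z)\|w\|_M^2$. For $\sigma>0$, this gives
\begin{equation}\label{eq:sobolev}
\begin{aligned}
\|w\|_\infty^2&\le C\log(2+\sigma)\big(\sigma^{-1}\|w\|^2+\|w\|_B^2\big),\\
\|w\|_\infty^2&\le C\big(\sigma^{-1}\|w\|^2+\sigma\|Bw\|^2\big).
\end{aligned}
\end{equation}

\begin{theorem}[Trajectory bound and accelerated rates]\label{thm:repair}
Let $0<\nu\le1/36$. There is a constant $C_0=C_0(\sigma_0,\nu,c_*)$ such that the following holds for every matrix \eqref{eq:A}, every $x_0$, and every $R\ge C_0\|x_0\|_\infty$. With or without the inner loop, the iterates of \eqref{eq:method} satisfy
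$$
\|y_k\|_\infty\le C_0\|x_0\|_\infty,\qquad
f(x_k^+)\le\frac{CL\|x_0\|^2}{(k+1)^2},
$$
and
$$
\|\nabla f(x_{k+1})\|_\infty\le\frac{CL\sqrt{\log(k+2)}}{(k+1)^2}\|x_0\|_\infty.
$$
\end{theorem}

\begin{proof}
By scaling, it suffices to take $\|x_0\|_\infty\le1$ and $R\ge C_0$. Fix an admissible sequence. We prove by induction on $k$, for all such $x_0$ simultaneously, that
\begin{equation}\label{eq:boot}
\|y_k\|_\infty^2\le C_1,\qquad\|d_k\|_\infty^2\le C_1\frac{\log(k+2)}{(k+1)^2}.
\end{equation}
The constant $C_1$ is determined below. Given $C_1$, we choose $C_0\ge\sqrt{C_1}$ so large that the second bound implies $\sum_j\epsilon_j\le1/20$.

For $k\le k_0$, the bounds hold if $C_1$ is large. Let $k>k_0$, and assume them at all earlier steps. Then $\sum_{j<k}\epsilon_j\le1/20$, and hence $Q_k\preceq1.1I$, for all data of maximum norm at most one.

Fix $z\in\Omega$, and set $x_0$ to zero at graph distance greater than $k+2$ from $z$. By locality, this changes neither $y_k(z)$ nor $d_k(z)$. The induction hypothesis applies to the truncated data, whose squared Euclidean norm is at most $C(k+1)^2$. For these data, Lemma~\ref{lem:energy} gives
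$$
F_k\le CF_{k_0}\le C(k+1)^2.
$$
Applying \eqref{eq:sobolev} with $\sigma=\sigma_k$, we obtain
$$
y_k(z)^2\le\frac{CF_k}{\sigma_k}\le C,\qquad
d_k(z)^2\le C\log(k+2)\frac{F_k}{\sigma_k^2}\le C\frac{\log(k+2)}{(k+1)^2}.
$$
These constants do not depend on $C_1$ or $C_0$. Choosing $C_1$ at least as large closes the induction.

Thus $Q_k\preceq1.1I$ for all $k$, and Lemma~\ref{lem:reduce} transfers \eqref{eq:boot} to the actual method. For the untruncated data, Lemma~\ref{lem:energy} gives $E_k^{(0)}\le C\|x_0\|^2$, while $f(u_k)\le LE_k^{(0)}/\sigma_k$. The residual bound follows from $\nabla f(x_{k+1})=LQ_kd_k/(\alpha_k\sigma_k)$.
\end{proof}

\begin{remark}
The $O(k^{-2})$ rate in~\cite{YCX} assumes the trajectory bound, the consistency condition, and acceptance of every first trial step. Theorem~\ref{thm:repair} needs none of them. Its residual bound has no factor depending on the mesh.
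\end{remark}

\section{An Exact Maximum Principle}\label{sec:exact}

This section shows that, without adaptivity, a suitable friction gives the constant one in every dimension. Let $A$ be the $(2n+1)$-point Dirichlet Laplacian on a box in $\mathbb Z^n$, and let $B=A/L$ with $L\ge4n$. For an integer $r\ge3$, put $\vartheta_k=(r-1)/(k+r-1)$. Nesterov's method starts from $u_0=y_0=x_0$ and reads
\begin{equation}\label{eq:nag}
x_k=(1-\vartheta_k)u_k+\vartheta_ky_k,\qquad
u_{k+1}=x_k-Bx_k,\qquad
y_{k+1}=y_k-\vartheta_k^{-1}Bx_k.
\end{equation}

\begin{theorem}[Exact maximum principle]\label{thm:exact}
If $r\ge2n-1$, then $\|x_k\|_\infty\le\|x_0\|_\infty$ for all $k$. If $r\ge2n+1$, then also $\|y_k\|_\infty\le\|x_0\|_\infty$. In both cases,
$$
f(x_k)\le\frac{L}{2}\,\frac{r-1}{(k+1)(k+r-1)}\|x_0\|^2.
$$
\end{theorem}

\begin{proof}
Let $G_k^r=C_k^{r/2}/C_k^{r/2}(1)$ be the normalized Gegenbauer polynomial, and put $p_k^r(W)=W^{k/2}G_k^r(\sqrt W)$. Eliminating $y_k$ gives $x_{k+1}=u_{k+1}+\frac{k}{k+r}(u_{k+1}-u_k)$. The recurrence $(k+r)G_{k+1}^r=(2k+r)tG_k^r-kG_{k-1}^r$ then gives $x_k=p_k^r(I-B)x_0$, a formula due to Kindermann~\cite{Kin}. We also use the classical identities~\cite[Section~4.7]{Sz}
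\begin{equation}\label{eq:geg}
(G_{k+1}^{r-2})'=\frac{k+1}{\vartheta_k}G_k^r,\qquad
(1-t^2)(G_{k+1}^{r-2})'=(k+1)\big(G_k^{r-2}-tG_{k+1}^{r-2}\big).
\end{equation}
They imply $p_{k+1}^{r-2}-p_k^{r-2}=-\vartheta_k^{-1}(1-W)p_k^r$, so $y_k=p_k^{r-2}(I-B)x_0$.

Laplace's integral states that $G_k^r(t)=\mathbb E\,(t+i\beta\sqrt{1-t^2})^k$ for $r>0$, where $\beta\in(-1,1)$ has density proportional to $(1-\beta^2)^{r/2-1}$. With $J=2W-1$, it gives
\begin{equation}\label{eq:binom}
p_k^r(W)=\mathbb E\Big(\frac{1+J+i\beta\sqrt{1-J^2}}{2}\Big)^k=2^{-k}\sum_{j=0}^k\binom kjG_j^r(J).
\end{equation}
After odd periodic extension, $J=I-2B$ has symbol $J(\xi)=1-4n/L+(4/L)\sum_i\cos\xi_i$. Hence $J(\xi-\xi')=\langle\Psi(\xi),\Psi(\xi')\rangle$, where
$$
\Psi(\xi)=L^{-1/2}\big(\sqrt{L-4n},\,2\cos\xi_1,\,2\sin\xi_1,\,\dots,\,2\cos\xi_n,\,2\sin\xi_n\big)\in S^{2n}.
$$
The kernel $G_j^r(\langle\cdot,\cdot\rangle)$ is positive definite on $S^{r+1}$~\cite{Sch}. If $r+1\ge2n$, then $G_j^r(J(\xi))$ is therefore positive definite on the torus. Its Fourier coefficients are nonnegative and sum to $G_j^r(1)=1$. By \eqref{eq:binom}, $x_k$ is an average of translates of the extension of $x_0$. The same argument with $r-2$ in place of $r$ treats $y_k$.

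For the rate, $g(\phi)=G_{k+1}^{r-2}(\cos\phi)$ is a convex combination of the functions $\cos m\phi$. Thus $g'(\phi)^2\le-g''(0)=(k+1)/\vartheta_k$. By \eqref{eq:geg}, this reads $(1-t^2)G_k^r(t)^2\le\vartheta_k/(k+1)$. Hence $a\,p_k^r(1-a)^2\le\vartheta_k/(k+1)$ on $[0,1]$.
\end{proof}

In particular, the iterates $x_k$ of the classical method $r=3$ satisfy the maximum principle on the benchmark when $L=8$. The choice $r=2n+1$ gives the rate $(k+k^2/(2n))^{-1}$. The loss of the factor $n$ cannot be avoided.

\begin{proposition}[Optimality]\label{prop:opt}
Let $n\ge2$, $k\ge1$, and $L=4n$. Let $p$ be a real polynomial of degree at most $k$ with $p(0)=1$ and $\|p(B)\|_{\infty\to\infty}\le1$ on every box. Then, over all boxes and all $x_0\ne0$,
$$
\sup\frac{f(p(B)x_0)}{\|x_0\|^2}\ge\frac{L}{8\pi^2(k+3k^2/n)}.
$$
\end{proposition}

\begin{proof}
A central row of $p(B)$ on a large box has sum one and $\ell^1$ norm at most one. It is therefore the law of a random vector $Z\in\mathbb Z^n$ with $\|Z\|_1\le k$, and
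$$
\mathbb E\cos(\xi\cdot Z)=p\Big(\frac1n\sum_i\sin^2\frac{\xi_i}{2}\Big).
$$
Comparing Taylor coefficients gives $\mathbb EZ_iZ_j=0$ for $i\ne j$ and $\mathbb EZ_1^4=3\mathbb EZ_1^2Z_2^2+\mathbb EZ_1^2$. Put $S=\mathbb E\|Z\|^4$. Then $S\ge n^2\mathbb EZ_1^2Z_2^2$, so $\mathbb E\sum_iZ_i^4\le3S/n+\sqrt S$. H\"older's inequality gives $\|Z\|^6\le\|Z\|_1^2\sum_iZ_i^4$. Hence $S^{3/2}\le k^2(3S/n+\sqrt S)$, and
$$
\mathbb E\|Z\|^2\le\sqrt S\le k+3k^2/n.
$$
Take $\xi=(t,\dots,t)$ with $t^{-2}=k+3k^2/n$. Then $a=\sin^2(t/2)\ge t^2/\pi^2$ and $p(a)\ge1-t^2\mathbb E\|Z\|^2/2\ge1/2$. The spectra of $B$ over all boxes are dense in $[0,1]$, so the supremum is at least $La\,p(a)^2/2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On the two-dimensional Laplacian, the non-adaptive part of Adam-HNAG is stable in the maximum norm, uniformly in the mesh. The gradient feedback, which is the only reason the analysis needs a trajectory bound, is also what makes that bound false. A slower decay of the preconditioner restores it and yields accelerated rates without projection.

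Theorem~\ref{thm:fail} shows that a hypothesis of the convergence theory fails, not that the method diverges. Our results concern quadratic elliptic problems and the lagged method, and do not cover the synchronous variant of~\cite{YCX}. The value $\nu=1/36$ has not been optimized, and we do not know the largest $\nu$ for which Theorem~\ref{thm:repair} holds.

\end{document}
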